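\documentclass[11pt]{article}
\usepackage[sc]{mathpazo}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\title{Equitable Allocation of Goods and Chores\\ When Agents Disagree on the Whole}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With mixtures of goods and chores, an allocation that is \emph{equitable up to one item} (EQ1) need not exist. For additive valuations, one is known to exist if all agents agree on the sign of the entire set of items. We ask how much disagreement can be tolerated. Given only each agent's total value $g_i$ for goods and total cost $c_i$ for chores, we determine exactly when every additive instance with these totals has an EQ1 allocation. Suppose that both signs of $g_i-c_i$ occur and no $g_i-c_i$ is zero. Then, up to exchanging goods and chores, EQ1 is guaranteed if and only if exactly one agent $p$ has $g_p<c_p$, and
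\[
\frac1{g_p}\le\sum_{i\ne p}\frac1{g_i}.
\]
Whenever the totals guarantee EQ1, we find such an allocation in polynomial time. For all other totals, no fixed number of removals is enough in the worst case. For divisible items, we show that exact equitability is governed by a weighted majority inequality that allows many dissenting agents. The strict form of this inequality also gives EQ1 for sufficiently small indivisible items. Finally, for additive $\{-1,0,1\}$ valuations without normalization, we characterize the individual instances that admit an EQ1 allocation and obtain a polynomial-time algorithm.
\end{abstract}

\section{Introduction}

Partners who dissolve a firm must divide its assets together with its obligations. They may disagree about single items, and also about whether the firm as a whole is worth having. \emph{Equitability} \citep{DS61} asks for a division from which all of them derive the same utility. For indivisible items it is usually relaxed to \emph{equitability up to one item} (EQ1), which tolerates a difference between two agents if deleting a single item eliminates it.

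\citet{HS25} observed that EQ1 can be unattainable for mixtures of goods and chores: take two items, both worth $1$ to one agent and $-1$ to the other. They attributed this to the disparity between the agents' values for the entire set of items, and studied two ways of excluding it. Let $g_i$ be agent $i$'s total value for her goods and $c_i$ her total cost for her chores. Valuations are \emph{normalized} if $g_i-c_i$ is the same for everyone, and \emph{type-normalized} if the pair $(g_i,c_i)$ is. Subsequently, \citet{HPSY25} proved that an EQ1 allocation exists as soon as the numbers $g_i-c_i$ have a common sign.

Agreement on the sign may look like the weakest possible assumption on the totals. It is not, once goods and chores are counted separately, as type-normalization suggests.

\begin{example}\label{ex:intro}
Alice and Bob each have goods worth $10$ and chores costing $1$ in total. Clara has goods worth $5$ and chores costing $1000$. They value the entire set at $9$, $9$ and $-995$. Our results show that every additive instance with these totals has an EQ1 allocation, whichever items each agent likes and however large they are. This becomes false if Clara's $5$ is replaced by any smaller number.
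\end{example}

We therefore ask: \emph{which lists of totals $(g_i,c_i)_i$ guarantee an EQ1 allocation?}

\subsection{Our Contributions}

All valuations in this paper are additive. We call $(g_i,c_i)_i$ the \emph{profile} of an instance. Agent $i$ is an \emph{optimist} if $g_i>c_i$, a \emph{pessimist} if $g_i<c_i$, and \emph{neutral} otherwise. Let $N^+$ and $N^-$ be the sets of optimists and pessimists, and put $k=|N^+|$ and $q=|N^-|$. A profile is \emph{split} if $k,q\ge1$ and nobody is neutral. The answer involves the following two inequalities, in which $1/0=\infty$:
\begin{align}
\sum_{j\in N^-}\frac1{g_j}&\le\sum_{i\in N^+}\frac1{g_i},\tag{G}\label{G}\\
\sum_{i\in N^+}\frac1{c_i}&\le\sum_{j\in N^-}\frac1{c_j}.\tag{C}\label{C}
\end{align}
Inequality \eqref{G} says that the optimists hold at least half of the votes when agent $i$ has $1/g_i$ votes. Inequality \eqref{C} is its mirror image for chores. Table~\ref{tab:summary} collects the results.

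\paragraph{Indivisible items.} Our main result answers the question completely.

\begin{theorem}\label{thm:main}
For any profile, the following are equivalent.
\begin{enumerate}[label=(\alph*),nosep]
\item Every additive instance with this profile has an EQ1 allocation.
\item For some $\ell$, every additive instance with this profile has an allocation that is equitable up to $\ell$ goods and $\ell$ chores.
\item The profile is not split, or $q=1$ and \eqref{G} holds, or $k=1$ and \eqref{C} holds.
\end{enumerate}
When these hold, an EQ1 allocation can be computed in polynomial time.
\end{theorem}

The positive part follows from a more general statement that allows any number of pessimists. An EQ1 allocation exists if \eqref{G} holds after each pessimist discards her $q-1$ best goods (Theorem~\ref{thm:exist}), and $q-1$ cannot be reduced.

\paragraph{Divisible and small items.} A split profile guarantees an exactly equitable fractional allocation if and only if \eqref{G} or \eqref{C} holds (Theorem~\ref{thm:div}). If one of them holds strictly, EQ1 is guaranteed for sufficiently small indivisible items (Corollary~\ref{cor:small}). The restriction to one dissenter in Theorem~\ref{thm:main} is thus an effect of indivisibility.

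\paragraph{Symmetric valuations.} For $\{-1,0,1\}$ valuations, \citet{HS25} compute an EQ1 allocation under normalization. We drop that assumption. A single inequality, checkable by bipartite matching, decides whether a split instance has an EQ1 allocation (Theorem~\ref{thm:tri}). It also determines the profiles that guarantee EQ1 within this class (Corollary~\ref{cor:tri}).

\begin{table}[t]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Items & Notion & Exact condition on a split profile & Result\\
\midrule
Indivisible & EQ1 & $q=1$ and \eqref{G}, or $k=1$ and \eqref{C} & Thm.~\ref{thm:main}\\
Divisible & EQ & \eqref{G} or \eqref{C} & Thm.~\ref{thm:div}\\
Indivisible, $\{-1,0,1\}$ & EQ1 & \eqref{eq:triprofile} if $k\ge q$, its mirror image otherwise & Cor.~\ref{cor:tri}\\
\bottomrule
\end{tabular}
\caption{When the totals guarantee equitability under additive valuations. Profiles that are not split always do.}
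\label{tab:summary}
\end{table}

\subsection{Related Work}

\paragraph{Equitability and its relaxations.} EQ1 allocations always exist for additive goods and for additive chores \citep{GMT14,FSVX19,FSVX20}. They also exist for objective mixtures, in which agents agree on the sign of every item \citep{HS25,BLV25}. \citet{BBPP24} study the stronger notion EQX for mixtures.

\paragraph{Assumptions on the entire set of items.} The closest work is that of \citet{HPSY25}. Their theorem for agents who agree on the sign of the entire set also covers doubly monotone valuations, which we do not treat. For additive valuations it is the case $q=0$ of Theorem~\ref{thm:exist}, together with its mirror image and the trivial case of a neutral agent. On the negative side, \citet[Theorem F.1]{BLV25} give two-agent instances with opposite signs in which no fixed number of removals restores equitability. We show that this happens for every profile outside Theorem~\ref{thm:main}(c). We know of no earlier EQ1 guarantee from the totals of a split profile.

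\paragraph{Techniques.} We borrow two devices from \citet{HPSY25}: the lower EQ1 witness, and the stopping rule that gives all remaining items to one agent. We also use weighted envy-freeness \citep{CISZ21} and the rounding method of \citet{ST93}. Grouping chores with goods that compensate for them is familiar from work on envy-freeness; see, e.g., \citet{ALMS25}. The main new step is an averaging argument that finds two optimists whose common goods can be given away at a low utility level. These two agents can then absorb everything else.

\section{Preliminaries}

\paragraph{Setting.} An instance has a set $N$ of $n\ge2$ agents, a set $M$ of $m$ items, and additive valuations $v_i:2^M\to\mathbb R$. Values are rational whenever we discuss running time. Item $o$ is a \emph{good} for $i$ if $v_i(o)>0$ and a \emph{chore} for $i$ if $v_i(o)<0$. We write $G_i$ for the set of $i$'s goods, so that $g_i=v_i(G_i)$ and $c_i=-v_i(M\setminus G_i)$. A \emph{partial allocation} $A=(A_i)_{i\in N}$ consists of disjoint bundles. It is an \emph{allocation} if they cover $M$. The \emph{utility} of $i$ is $u_i=v_i(A_i)$.

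\paragraph{Equitability.} An allocation is \emph{equitable} (EQ) if all utilities are equal. It is EQ1 if, whenever $u_i<u_j$, there is a good $o\in A_j$ of $j$ with $u_i\ge v_j(A_j\setminus\{o\})$ or a chore $o\in A_i$ of $i$ with $v_i(A_i\setminus\{o\})\ge u_j$. It is \emph{equitable up to $\ell$ goods and $\ell$ chores} if each such inequality $u_i<u_j$ can be eliminated by deleting at most $\ell$ items from each of the two bundles.

A set $S$ is \emph{$\theta$-light} for $i$ if $v_i(S)\le\theta$ or $v_i(S\setminus\{o\})\le\theta$ for some $o\in S$. It is \emph{$\theta$-tight} if, in addition, $v_i(S)\ge\theta$. If every bundle is $\theta$-tight for its owner, the allocation is EQ1. Indeed, $u_i<u_j$ forces $u_j>\theta$, so deleting some good brings $j$ down to at most $\theta\le u_i$. Such a $\theta$ is the lower EQ1 witness of \citet{HPSY25}.

A $\theta$-light set stays light when $\theta$ increases or when items of nonpositive value are added. Every subset of a $\theta$-light set of goods is $\theta$-light.

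\paragraph{Profiles.} If some agent is neutral, giving her all of $M$ is equitable. Negating all valuations preserves each of the equitability notions above. It exchanges $g_i$ with $c_i$, optimists with pessimists, and \eqref{G} with \eqref{C}. We call this operation \emph{mirroring}. When there is at least one optimist, we put
\[
H=\Bigl(\sum_{i\in N^+}\frac1{g_i}\Bigr)^{-1}>0 .
\]

\section{Non-existence of EQ1 Allocations}\label{sec:neg}

One family of instances handles every profile excluded by Theorem~\ref{thm:main}. Given a split profile and an integer $t\ge1$, let $\mathcal I_t$ be the following instance. It has the given profile.
\begin{center}
\begin{tabular}{l|cc}
 & item $s$ & each of $t$ small items\\\hline
optimist $i$ & $-c_i$ & $g_i/t$\\
pessimist $j$ & $g_j$ & $-c_j/t$
\end{tabular}
\end{center}

\begin{theorem}\label{thm:neg}
Suppose a profile violates condition (c) of Theorem~\ref{thm:main}. For every $\ell$ and all sufficiently large $t$, no allocation of $\mathcal I_t$ is equitable up to $\ell$ goods and $\ell$ chores.
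\end{theorem}

\begin{proof}
Fix an allocation, and let $x_i$ be the fraction of the small items held by agent $i$. Put $U=\max_{i\in N^+}u_i$, $L=\min_{j\in N^-}u_j$ and $\Delta=U-L$. We show that $\Delta\ge\delta$ for some $\delta>0$ that depends only on the profile. The hypothesis and the construction are preserved by mirroring, so we may assume that $s$ is held by a pessimist $p$. Then $u_i=g_ix_i$ for every optimist $i$.

\paragraph{One pessimist.} Here \eqref{G} fails, which means $g_p<H$. We have $1-x_p=\sum_{i\in N^+}x_i\le U/H$ and $L=g_p-c_px_p$. Hence
\[
\Delta\ge(1-x_p)(H-g_p)+x_p(c_p-g_p)\ge\min\{H-g_p,\;c_p-g_p\}>0 .
\]

\paragraph{Several pessimists.} A pessimist other than $p$ has utility at most $0$, so $L\le0\le U$. Thus $U\le\Delta$ and $L\ge-\Delta$. This gives $x_i\le\Delta/g_i$ for optimists, $x_j\le\Delta/c_j$ for pessimists $j\ne p$, and $x_p\le(g_p+\Delta)/c_p$. Summing,
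\[
1-\frac{g_p}{c_p}\le\Delta\Bigl(\frac1H+\sum_{j\in N^-}\frac1{c_j}\Bigr),
\]
and the left side is positive.

\medskip
Taking the smallest of these bounds over the possible holders of $s$ yields $\delta$. Now compare an optimist $i$ attaining $U$ with a pessimist $j$ attaining $L$. Deleting $s$ from either bundle does not reduce $u_i-u_j$. Deleting at most $\ell$ small items from each reduces it by at most $\ell(g_i+c_j)/t$, which is less than $\delta$ for large $t$.
\end{proof}

\section{Computing EQ1 Allocations}\label{sec:pos}

For a pessimist $j$, let $\hat g_j$ be her value for $G_j$ after her $q-1$ most valuable goods are deleted. It is $0$ if $|G_j|\le q-1$, and it equals $g_j$ if $q=1$.

\begin{theorem}\label{thm:exist}
Consider an additive instance with at least one optimist and no neutral agent. If
\begin{equation}\label{eq:hat}
\sum_{j\in N^-}\frac1{\hat g_j}\le\sum_{i\in N^+}\frac1{g_i},
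\end{equation}
then an EQ1 allocation exists and can be computed in polynomial time.
\end{theorem}

The algorithm raises a common level $\theta$ from $0$, giving goods to the agents whose utility equals $\theta$. Inequality~\eqref{eq:hat} supplies the pessimists with enough goods to reach level $H$, but possibly no more. The difficulty is to dispose of \emph{all} items by then.

\subsection{Completing a Partial Allocation}

We first show that two agents without a common good can finish the allocation at the current level.

\begin{lemma}[Pair Completion Lemma]\label{lem:complete}
Let $A$ be a partial allocation whose bundles are all $\theta$-tight, and let $R$ be the set of unallocated items. Let $a,b$ be agents, possibly equal, such that
\[
v_a(A_a\cup R)\ge\theta,\qquad v_b(A_b\cup R)\ge\theta,\qquad G_a\cap G_b\cap R=\emptyset .
\]
Then $R$ can be divided between $a$ and $b$ in polynomial time so that all bundles are $\theta$-tight.
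\end{lemma}

\begin{proof}
We use induction on $|R|$. If $A_b\cup R$ is $\theta$-light for $b$, give $R$ to $b$. Otherwise $R$ contains a good $r$ of $b$, because $A_b$ is $\theta$-light. Then $v_a(r)\le0$, and in particular $a\ne b$.

Give $r$ to $a$. While her utility is below $\theta$, give her one of her goods from $R$. She reaches $\theta$, since these moves do not change $v_a(A_a\cup R)$. Her new bundle is $\theta$-light: either she received only $r$, or deleting the last good takes her below $\theta$.

Before these moves $A_b\cup R$ was not $\theta$-light for $b$, so $v_b((A_b\cup R)\setminus\{r\})>\theta$. The other items that left $R$ are goods of $a$, and hence have nonpositive value for $b$. The hypotheses therefore hold again with a smaller $R$.
\end{proof}

\subsection{Reserving Goods}

A \emph{plan} is a family of disjoint sets $B_i\subseteq G_i$, for $i\in N$, such that
\begin{enumerate}[label=(P\arabic*),nosep]
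\item every $B_i$ is $H$-light for $i$;
\item $v_j(B_j)\ge H$ for every pessimist $j$;
\item $G_a\cap G_b\subseteq\bigcup_{i\in N}B_i$ for some optimists $a,b$, possibly equal.
\end{enumerate}
The next lemma finds the pair in (P3).

\begin{lemma}\label{lem:pair}
One can find in polynomial time optimists $a,b$, possibly equal, and a partition of $G_a\cap G_b$ into sets $X_i\subseteq G_i$, for $i\in N^+$, such that $X_i$ is $H$-light for $i$.
\end{lemma}

\begin{proof}
For $o\in\bigcup_{i\in N^+}G_i$, let $N(o)$ be the set of optimists for whom $o$ is a good, and let
\[
h(o)=\Bigl(\sum_{i\in N(o)}\frac1{v_i(o)}\Bigr)^{-1}.
\]
The numbers $\beta_i=H/g_i$, for $i\in N^+$, sum to $1$. By the Cauchy--Schwarz inequality,
\[
h(o)\Bigl(\sum_{i\in N(o)}\beta_i\Bigr)^2\le\sum_{i\in N(o)}\beta_i^2\,v_i(o).
\]
Summing over the items gives
\[
\sum_{a,b\in N^+}\beta_a\beta_b\sum_{o\in G_a\cap G_b}h(o)
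=\sum_o h(o)\Bigl(\sum_{i\in N(o)}\beta_i\Bigr)^2
\le\sum_{i\in N^+}\beta_i^2g_i=H .
\]
The left side is a weighted average over pairs. Hence some pair has $\sum_{o\in G_a\cap G_b}h(o)\le H$, and we find it by trying all pairs.

Divide each $o\in G_a\cap G_b$ fractionally, giving the share $h(o)/v_i(o)$ to each $i\in N(o)$. These shares sum to $1$, and each is worth $h(o)$ to its recipient. So every optimist receives value at most $H$. The rounding method of \citet{ST93} turns this into the required partition; it is stated and proved as Lemma~\ref{lem:round} in the appendix.
\end{proof}

\begin{lemma}\label{lem:plan}
Under the hypotheses of Theorem~\ref{thm:exist}, a plan can be computed in polynomial time.
\end{lemma}

\begin{proof}
We first serve the pessimists, if there are any. By \eqref{eq:hat}, the weights $w_j=1/\hat g_j$ are finite and their sum $w$ is at most $1/H$. Let $v_j^+(S)=v_j(S\cap G_j)$. For nonnegative additive valuations and positive weights, a weighted EF1 allocation can be computed in polynomial time \citep[Theorem~3.3]{CISZ21}. That is, we obtain a partition $(Z_j)_{j\in N^-}$ of $M$ such that for all $j\ne l$,
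\[
\frac{v_j^+(Z_j)}{w_j}\ge\frac{v_j^+(Z_l\setminus S_{jl})}{w_l}
\quad\text{for some } S_{jl}\subseteq Z_l \text{ with } |S_{jl}|\le1 .
\]
This also holds for $l=j$ with $S_{jj}=\emptyset$. Multiply by $w_l$ and sum over $l$. At most $q-1$ items are deleted in total, so $(w/w_j)\,v_j^+(Z_j)\ge\hat g_j$. Thus $v_j^+(Z_j)\ge1/w\ge H$. Build $B_j$ by adding items of $Z_j\cap G_j$ one at a time until its value first reaches $H$. Then $B_j$ is $H$-tight.

For each optimist $i$, put $B_i=X_i\setminus\bigcup_{j\in N^-}B_j$, with $X_i$ from Lemma~\ref{lem:pair}. This is a subset of an $H$-light set of goods. All the sets are disjoint, and (P1)--(P3) hold.
\end{proof}

\subsection{Raising the Level}

A plan may leave an optimist with too few goods, and the only other items she likes may be reserved for pessimists. We handle this by cancelling reservations one at a time, beginning with the one that would be needed last.

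List each $B_i$ so that a most valuable item comes last. The \emph{label} of $o\in B_i$ is $i$'s value for the items preceding $o$ in this list, and $i$ is the \emph{claimant} of $o$. Labels strictly increase along each list, and by (P1) they are at most $H$. Let $Q$ be a queue containing all items of the plan in nondecreasing order of label. The other items form the \emph{free pool} $F$. Throughout, $R=Q\cup F$ is the set of unallocated items and $Q_i=Q\cap B_i$.

\begin{algorithm}[ht]
\caption{Computing an EQ1 allocation from a plan}\label{alg}
\textbf{Input:} An additive instance with no neutral agent, and a plan.\\
\textbf{Output:} An EQ1 allocation.\\[3pt]
Start with empty bundles and $\theta=0$. Repeatedly apply the first applicable rule.
\begin{enumerate}[label=\textbf{\arabic*.},itemsep=2pt,topsep=3pt]
\item If $A_i\cup R$ is $\theta$-light for some optimist $i$, give $R$ to $i$ and stop.
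\item If $Q$ is empty, allocate $R$ by Lemma~\ref{lem:complete} and stop.
\item If the first item of $Q$ has label $\theta$, move it to its claimant's bundle.
\item If some optimist $i$ has utility $\theta$, do the following.
\begin{enumerate}[label=(\alph*),nosep]
\item If $F$ contains a good of $i$, move one such good to $A_i$.
\item Otherwise remove the last item of $Q$. Put it in $A_i$ if it is a good of $i$, and in $F$ if it is not.
\end{enumerate}
\item Set $\theta$ to the smallest of the numbers $v_i(A_i)$ for $i\in N$ and $v_i(A_i\cup R)$ for $i\in N^+$.
\end{enumerate}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
Run Algorithm~\ref{alg} on the plan from Lemma~\ref{lem:plan}. We maintain the following invariants.
\begin{enumerate}[label=(I\arabic*),itemsep=1pt]
\item Every bundle is $\theta$-tight for its owner.
\item $v_i(A_i\cup R)\ge\theta$ for every optimist $i$.
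\item Some two optimists, possibly equal, have no common good in $F$.
\item Each nonempty $Q_i$ is a consecutive part of the list of $B_i$, and its first label is $v_i(A_i)$.
\item For every pessimist $j$, no label in $Q$ exceeds $v_j(A_j\cup Q_j)$.
\end{enumerate}
Initially (I1), (I2) and (I4) are immediate, (I3) is (P3), and (I5) follows from (P1) and (P2). By (I1) and (I4), every label in $Q$ is at least $\theta$.

\paragraph{Rules 1 and 2.} Rule 1 produces a $\theta$-tight bundle by (I2). In Rule 2 we have $R=F$, so (I1)--(I3) give the hypotheses of Lemma~\ref{lem:complete}. In both cases all items are allocated and all bundles are $\theta$-tight. The output is therefore EQ1.

\paragraph{Rules 3 and 4.} Each application allocates at most one item. Since Rule 1 does not apply, $v_i((A_i\cup R)\setminus\{o\})>\theta$ for every optimist $i$ and every $o\in R$. Hence (I2) is preserved.

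In Rule 3, the item is the first one in its claimant's set $Q_i$, so $v_i(A_i)=\theta$ by (I4). Adding a good keeps this bundle $\theta$-tight, and the new utility is the next label in $Q_i$, if there is one. The set $F$ and the sets $A_j\cup Q_j$ do not change. Thus all invariants are preserved.

In Rule 4, every label in $Q$ exceeds $\theta$, because Rule 3 does not apply. By (I4), the chosen optimist $i$ has $Q_i=\emptyset$. Giving her a good therefore preserves (I1) and (I4), which settles case (a).

In case (b), let $o$ be the removed item and $j$ its claimant. Since $o$ was last in $Q_j$, (I4) is preserved. Moreover, the new value of $v_j(A_j\cup Q_j)$ is the label of $o$, which was a largest label in $Q$. This preserves (I5). If $o$ goes to $A_i$, then $F$ is unchanged. If $o$ goes to $F$, then $F$ still contains no good of $i$, so (I3) holds for the pair $(i,i)$.

\paragraph{Rule 5.} We claim that $\theta$ strictly increases. For an optimist $i$, both $v_i(A_i\cup R)$ and $v_i(A_i)$ exceed $\theta$, since Rules 1 and 4 do not apply. Since Rules 2 and 3 do not apply, $Q$ is nonempty and all its labels exceed $\theta$. A pessimist $j$ then has $v_j(A_j)>\theta$, by (I4) if $Q_j\ne\emptyset$ and by (I5) otherwise. This proves the claim. The choice of the new level preserves (I1) and (I2), and the other invariants do not involve $\theta$.

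\paragraph{Running time.} Rules 3 and 4 decrease $2|Q|+|F|$, which starts at no more than $2m$ and never increases. Rule 5 cannot be applied twice in a row, since the second application would leave $\theta$ unchanged. So the algorithm stops after $O(m)$ iterations, each taking polynomial time.
\end{proof}

We can now assemble the characterization.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clearly (a) implies (b), and (b) implies (c) by Theorem~\ref{thm:neg}. Assume (c). If some agent is neutral, give her everything. Otherwise, after mirroring if necessary, there is an optimist and either $q=0$, or $q=1$ and \eqref{G} holds. In both cases \eqref{eq:hat} holds, so Theorem~\ref{thm:exist} gives (a) and the polynomial-time algorithm.
\end{proof}

Theorem~\ref{thm:exist} takes a simple form if only the goods are normalized.

\begin{corollary}
Consider a split additive instance with $g_i=g$ for all agents, in which no pessimist values an item above $\gamma$. If $(q-1)\gamma\le(1-q/k)\,g$, then an EQ1 allocation can be computed in polynomial time.
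\end{corollary}

\begin{proof}
Every pessimist has $\hat g_j\ge g-(q-1)\gamma\ge qg/k$, which gives \eqref{eq:hat}.
\end{proof}

The number of goods deleted in the definition of $\hat g_j$ is optimal.

\begin{example}
Take one optimist and $q\ge2$ pessimists, and let $V=q(q+2)$. There are $q-1$ special items, worth $0$ to the optimist and $V$ to each pessimist. There are also $q+2$ ordinary items, worth $1$ to the optimist and $-qV$ to each pessimist. If only $q-2$ goods were deleted, both sides of \eqref{eq:hat} would equal $1/(q+2)$.

However, no allocation is EQ1. A pessimist with two or more ordinary items has negative utility even after a deletion, while the optimist values every set nonnegatively. So the optimist must hold at least two ordinary items, and her utility stays positive after a deletion. Some pessimist holds no special item, and EQ1 fails between these two agents.
\end{example}

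\section{Divisible and Small Items}

In a \emph{fractional allocation}, each item is divided into nonnegative shares that sum to $1$, and utilities are linear in the shares.

\begin{theorem}\label{thm:div}
Every additive instance with a given profile has an equitable fractional allocation if and only if the profile is not split, or \eqref{G} holds, or \eqref{C} holds.
\end{theorem}

\begin{proof}
The case of a neutral agent is trivial. If all $v_i(M)$ are nonzero and have the same sign, divide every item in proportion to the numbers $1/|v_i(M)|$. Now let the profile be split.

\paragraph{Sufficiency.} By mirroring, assume \eqref{G}. Give each pessimist $j$ the share $H/g_j$ of each of her goods. This is feasible by \eqref{G}, and her utility is $H$. Divide what remains of each item among the optimists in the proportions $H/g_i$. Each optimist $i$ then has utility $u_i\le H$.

Put $y_i=(H-u_i)/v_i(M)\ge0$, and add $y_i$ to optimist $i$'s share of every item. Now all utilities equal $H$, and the shares of each item sum to $1+\sum_{i\in N^+}y_i$. Dividing all shares by this number gives an equitable fractional allocation.

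\paragraph{Necessity.} Suppose both inequalities fail. Then the nonempty open intervals
\[
\Bigl(\sum_{i\in N^+}\frac1{g_i},\ \sum_{i\in N^+}\frac1{c_i}\Bigr)
\quad\text{and}\quad
\Bigl(\sum_{j\in N^-}\frac1{c_j},\ \sum_{j\in N^-}\frac1{g_j}\Bigr)
\]
have a common point $\Lambda$. Choose $\lambda_i\in(1/g_i,1/c_i)$ for the optimists and $\lambda_j\in(1/c_j,1/g_j)$ for the pessimists so that each of the two groups sums to $\Lambda$. In the two-item instance $\mathcal I_1$ of Section~\ref{sec:neg}, consider
\[
\Phi=\sum_{i\in N^+}\lambda_iu_i-\sum_{j\in N^-}\lambda_ju_j .
\]
Per unit share, item $s$ contributes $-\lambda_ic_i>-1$ or $-\lambda_jg_j>-1$, according to its recipient. The other item contributes $\lambda_ig_i>1$ or $\lambda_jc_j>1$. Hence there is $\delta>0$ with $\Phi\ge\delta$ in every fractional allocation. Since $\Phi\le\Lambda(\max_iu_i-\min_iu_i)$, some two utilities always differ by at least $\delta/\Lambda$.
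\end{proof}

\begin{corollary}\label{cor:small}
Fix a split profile. If \eqref{G} or \eqref{C} holds strictly, there is $\gamma>0$ such that every additive instance with this profile and with all $|v_i(o)|\le\gamma$ has an EQ1 allocation. If both \eqref{G} and \eqref{C} fail, there is no such $\gamma$.
\end{corollary}

\begin{proof}
Since $\hat g_j\ge g_j-(q-1)\gamma$, the strict form of \eqref{G} implies \eqref{eq:hat} for small $\gamma$. Mirroring handles \eqref{C}. For the second claim, cut both items of $\mathcal I_1$ into equal pieces whose absolute values are below $\min\{\gamma,\delta/\Lambda\}$ for every agent. In every allocation some two utilities differ by at least $\delta/\Lambda$, and one deletion cannot close this gap.
\end{proof}

\section{Symmetric Tri-valued Valuations}

We now assume that all item values lie in $\{-1,0,1\}$. Here an allocation is EQ1 exactly when any two utilities differ by at most $1$. Necessity is clear. Conversely, if $u_j=u_i+1$, then either $u_j\ge1$ and $j$ holds a good, or $u_i\le-1$ and $i$ holds a chore.

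Instances that are not split are covered by Theorem~\ref{thm:main}. For a split instance we may assume $k\ge q$, by mirroring. Let $\sigma_i=1$ for optimists and $\sigma_i=-1$ for pessimists. Call an item $o$ \emph{contested}, \emph{null} or \emph{reversed} according as $\min_{i\in N}\sigma_iv_i(o)$ is $1$, $0$ or $-1$. Thus a contested item is a good for every optimist and a chore for every pessimist. A reversed item is a chore for some optimist or a good for some pessimist.

Let $d$ and $e$ be the numbers of contested and reversed items. Let $\mu$ be the largest integer such that the pessimists can receive disjoint sets, each consisting of $\mu$ of its recipient's goods. It can be computed by bipartite matching.

\begin{theorem}\label{thm:tri}
A split instance with additive $\{-1,0,1\}$ valuations and $k\ge q$ has an EQ1 allocation if and only if
\begin{equation}\label{eq:tri}
d-e\le k+(k-q)\mu .
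\end{equation}
Consequently, for all additive $\{-1,0,1\}$ instances, one can find an EQ1 allocation or report that none exists in polynomial time.
\end{theorem}

\begin{proof}
Suppose an EQ1 allocation exists, with minimum utility $\theta$. Every pessimist holds at least $\theta$ goods, so $\theta\le\mu$. All utilities lie in $\{\theta,\theta+1\}$, and therefore
\[
d-e=\sum_{o\in M}\min_{i\in N}\sigma_iv_i(o)\le\sum_{i\in N}\sigma_iu_i\le k(\theta+1)-q\theta\le k+(k-q)\mu .
\]

Conversely, assume \eqref{eq:tri}. For each reversed item $r$, fix an agent $a(r)$ with $\sigma_{a(r)}v_{a(r)}(r)=-1$. This agent values $r$ together with any contested item at $0$.

\paragraph{Case $d\ge e$.} Let $\theta\in\{0,\dots,\mu\}$ be smallest with $d-e\le k+(k-q)\theta$. Then $d-e\ge(k-q)\theta$. This is the case assumption if $\theta=0$, and otherwise minimality gives $d-e>q+(k-q)\theta$.

Give each pessimist $\theta$ of her goods. These $q\theta$ items are reversed. Pair each other reversed item $r$ with a distinct contested item, and give the pair to $a(r)$. Give each null item to an agent who values it at $0$. There remain $d-e+q\theta$ contested items, and this number lies between $k\theta$ and $k(\theta+1)$. Divide them as evenly as possible among the optimists. All utilities now lie in $\{\theta,\theta+1\}$.

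\paragraph{Case $d<e$.} Start with $R=M$. While $\sigma_iv_i(R)\ge2$ for every agent $i$, allocate items from $R$ by the first applicable step.
\begin{enumerate}[nosep]
\item If $R$ contains a contested item, give it and a reversed item $r\in R$ to $a(r)$. Such an $r$ exists, since $d<e$ and only steps of this kind have occurred so far.
\item If $R$ contains a null item, give it to an agent who values it at $0$.
\item Choose any $r\in R$, which must be reversed. Since $\sigma_{a(r)}v_{a(r)}(R)\ge2$, some $o\in R$ has $\sigma_{a(r)}v_{a(r)}(o)=1$. Give $r$ and $o$ to $a(r)$.
\end{enumerate}
All utilities remain $0$. Each number $\sigma_iv_i(R)$ is initially positive, and a step lowers it by at most $2$, from a value of at least $2$. So when the loop stops, some agent $i$ has $\sigma_iv_i(R)\in\{0,1\}$. Giving her $R$ yields an EQ1 allocation.

Both constructions take polynomial time.
\end{proof}

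For a split profile of integers, let $D=\min_{i\in N}\max\{g_i,c_i\}$ and $E=\max_{i\in N}\min\{g_i,c_i\}$. Let $g_{(1)}\le\dots\le g_{(q)}$ be the pessimists' totals for goods.

\begin{corollary}\label{cor:tri}
Fix a split profile of integers with $k\ge q$. Every additive $\{-1,0,1\}$ instance with this profile has an EQ1 allocation if and only if
\begin{equation}\label{eq:triprofile}
D-E\le k+(k-q)\min_{1\le t\le q}\bigl\lfloor g_{(t)}/t\bigr\rfloor .
\end{equation}
\end{corollary}

\begin{proof}
Every such instance has $d\le D$ and $e\ge E$. Any $t$ pessimists have at least $g_{(t)}$ goods between them, so $\mu\ge\min_t\lfloor g_{(t)}/t\rfloor$ by Hall's theorem. Hence \eqref{eq:triprofile} implies \eqref{eq:tri}.

For the converse, we attain all three bounds in one instance. Take $D$ contested items. Add items $r_1,\dots,r_E$, where $v_i(r_t)=-\sigma_i$ if $t\le\min\{g_i,c_i\}$ and $v_i(r_t)=0$ otherwise. For each agent $i$, add $\max\{g_i,c_i\}-D$ items worth $\sigma_i$ to her and $0$ to everyone else. This instance has the given profile, with $d=D$ and $e=E$. The pessimists' sets of goods are nested, so $t\mu\le g_{(t)}$ for every $t$. Thus \eqref{eq:tri} for this instance is exactly \eqref{eq:triprofile}.
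\end{proof}

\section{Conclusion}

Agents with additive valuations need not agree on whether the entire set of items is desirable in order to divide it almost equitably. We determined exactly which totals of goods and chores guarantee this for indivisible items, for divisible items, and for $\{-1,0,1\}$ valuations.

Two questions remain. Corollary~\ref{cor:small} does not settle all the boundary profiles, where \eqref{G} or \eqref{C} holds only with equality. Do sufficiently small items guarantee EQ1 there? Also, deciding whether an EQ1 allocation exists is NP-complete in general \citep{HS25}. For which fixed profiles outside Theorem~\ref{thm:main}(c) does it remain so?

\begin{thebibliography}{99}

\bibitem[Aziz et~al.(2025)]{ALMS25}
H.~Aziz, X.~Lu, S.~Mackenzie, and M.~Suzuki.
Fair division with indivisible goods, chores, and cake. arXiv:2511.04891, 2025.

\bibitem[Barman et~al.(2024)]{BBPP24}
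S.~Barman, U.~Bhaskar, Y.~Pandit, and S.~Pyne.
Nearly equitable allocations beyond additivity and monotonicity. In \emph{AAAI}, 2024. arXiv:2312.07195.

\bibitem[Bil\`o et~al.(2025)]{BLV25}
V.~Bil\`o, M.~Loebl, and C.~Vinci.
Approximately envy-free and equitable allocations of indivisible items for non-monotone valuations. arXiv:2503.05695, 2025. Preliminary version in \emph{AAAI}, 2026.

\bibitem[Chakraborty et~al.(2021)]{CISZ21}
M.~Chakraborty, A.~Igarashi, W.~Suksompong, and Y.~Zick.
Weighted envy-freeness in indivisible item allocation. \emph{ACM Transactions on Economics and Computation}, 9(3), 2021. arXiv:1909.10502.

\bibitem[Dubins and Spanier(1961)]{DS61}
L.~E. Dubins and E.~H. Spanier.
How to cut a cake fairly. \emph{American Mathematical Monthly}, 68(1):1--17, 1961.

\bibitem[Freeman et~al.(2019)]{FSVX19}
R.~Freeman, S.~Sikdar, R.~Vaish, and L.~Xia.
Equitable allocations of indivisible goods. In \emph{IJCAI}, 2019. arXiv:1905.10656.

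\bibitem[Freeman et~al.(2020)]{FSVX20}
R.~Freeman, S.~Sikdar, R.~Vaish, and L.~Xia.
Equitable allocations of indivisible chores. In \emph{AAMAS}, 2020. arXiv:2002.11504.

\bibitem[Gourv\`es et~al.(2014)]{GMT14}
L.~Gourv\`es, J.~Monnot, and L.~Tlilane.
Near fairness in matroids. In \emph{ECAI}, 2014.

\bibitem[Hosseini and Sethia(2025)]{HS25}
H.~Hosseini and A.~Sethia.
Equitable allocations of mixtures of goods and chores. arXiv:2501.06799, 2025.

\bibitem[Hosseini et~al.(2025)]{HPSY25}
H.~Hosseini, V.~Prakash HV, A.~Sethia, and J.~Yadav.
The landscape of almost equitable allocations. arXiv:2511.07395, 2025.

\bibitem[Shmoys and Tardos(1993)]{ST93}
D.~B. Shmoys and \'E.~Tardos.
An approximation algorithm for the generalized assignment problem. \emph{Mathematical Programming}, 62:461--474, 1993.

\end{thebibliography}

\appendix
\section*{Technical Appendix}
\section{Omitted Details of Section~\ref{sec:pos}}

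For completeness, we prove the rounding statement used in Lemma~\ref{lem:pair}.

\begin{lemma}[\citealp{ST93}]\label{lem:round}
Let $K\subseteq M$. Let $x_{io}\ge0$, for $i\in N^+$ and $o\in K$, satisfy $\sum_ix_{io}=1$ for every $o$ and $\sum_ox_{io}v_i(o)\le H$ for every $i$. Suppose that $x_{io}>0$ only if $o\in G_i$. Then $K$ can be partitioned in polynomial time into sets $X_i\subseteq G_i$ such that $X_i$ is $H$-light for $i$.
\end{lemma}

\begin{proof}
For each $i$, sort the items with $x_{io}>0$ in nonincreasing order of $v_i$. Lay them out consecutively on a half-line starting at $0$, as intervals of length $x_{io}$. For integers $t\ge1$, call the interval $[t-1,t]$ \emph{slot $(i,t)$}. Join an item to a slot if they overlap in positive length. The overlap lengths form a fractional matching that covers every item. Hence this bipartite graph has a matching that covers every item. Compute one, and let $X_i$ consist of the items matched to slots of $i$.

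Define the \emph{content} of a slot of $i$ as the sum, over the items, of the overlap length times the item's value to $i$. The contents of $i$'s slots sum to at most $H$. If $o$ is matched to $(i,t)$ with $t\ge2$, then slot $(i,t-1)$ is completely filled by items worth at least $v_i(o)$. So its content is at least $v_i(o)$. Summing over $t\ge2$ shows that $X_i$ is worth at most $H$ once the item matched to $(i,1)$, if any, is deleted.
\end{proof}

\end{document}
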